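# Changepoint Detection under Heavy Tails: Cross-Fitting Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cross-fitting protects a changepoint search against overly flexible model fits, and its existing theory assumes light tails. We show that it also protects the search against heavy-tailed noise, with no change to the squared loss. When the noise has tail index $\alpha$, in-sample least squares needs a penalty above $n^{2/\alpha}$. For cross-fitted least squares the critical order is exactly $n^{1/\alpha}$, for every fixed number of folds. Training on $r$ of $M$ folds lowers it to $n^{2/(k\alpha)}$ with $k=\lceil (M+r)/(r+1)\rceil$, and this is sharp whenever the ratio is not an integer. With one training fold out of logarithmically many, the penalty can be dropped altogether, and two moments suffice to reach the Gaussian detection boundary up to a constant. The exponent $1/\alpha$ extends to general learners in high-dimensional regression, including the cross-validated lasso, whereas the in-sample lasso at its usual tuning needs $2/\alpha$.

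## 1 Introduction

Let $z_1,\dots,z_n$ be independent observations whose mean or regression function changes at
$$0=\tau_0^*<\tau_1^*<\dots<\tau_{K^*}^*<\tau^*_{K^*+1}=n .$$
Given a loss $L_I$ for each segment $I$, the changepoints are estimated by
$$\widehat{\mathcal T}=(\hat\tau_1,\dots,\hat\tau_{\widehat K})\in\arg\min_{\mathcal T}\Big\{\sum_{j=1}^{|\mathcal T|+1}L_{(\tau_{j-1},\tau_j]}+\gamma|\mathcal T|\Big\},\tag{1}$$
where every segment must have length at least $d$.

The classical choice of $L_I$ is the in-sample loss. Qian, Wang, Wang and Zou (2024) replace it by a cross-fitted loss, which scores each fold of $I$ with a model trained on the other folds. They prove consistency for learners that predict well on nearly homogeneous segments, assuming sub-Weibull tails. For heavier tails they suggest switching to a Huber or rank loss, although their simulations with $t_4$ data and squared loss show little deterioration.

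Heavy tails cause their own kind of overfitting. An in-sample fit is rewarded for isolating one extreme observation, even when the model is just a sample mean. With tail index $\alpha$, the largest observation has order $n^{1/\alpha}$, so the penalty must exceed $n^{2/\alpha}$.

Now consider a segment without a change, split into two equal folds with noise sums $S_1$ and $S_2$. Relative to the true mean, the in-sample and cross-fitted sample means reduce the squared loss by
$$\frac{(S_1+S_2)^2}{|I|}\qquad\text{and}\qquad\frac{2(4S_1S_2-S_1^2-S_2^2)}{|I|},$$
respectively. A lone outlier makes the second quantity negative. A false segment needs two comparable outliers close together.

This suggests the question studied here: *how much robustness to heavy tails does cross-fitting supply by itself, and which feature of the splitting scheme determines it?*

### 1.1 Our contributions

- **The critical penalty.** For changes in a mean, we find the exact order of the penalty needed to prevent false detections, as a function of $\alpha$, $d$ and the splitting scheme (Theorem 1). Ordinary cross-fitting acts as if the noise had twice as many moments. Adding folds leaves the exponent unchanged, while training on fewer folds can make it arbitrarily small.
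- **Detection without a penalty.** Training on one of $M\gtrsim\log n$ folds and setting $\gamma=0$ gives a scale-free estimator that reaches the Gaussian detection boundary up to a constant (Theorem 2). The noise may be skewed, heteroscedastic and infinite-dimensional, and needs only uniformly integrable second moments.
- **General learners.** The exponent $1/\alpha$ holds in high-dimensional regression under one crude extra bound on the fits (Theorem 3). The cross-validated lasso qualifies and keeps its light-tailed localization rate. The in-sample lasso fails at these penalties, even with the regularizer prescribed by theory (Proposition 2).

### 1.2 Related literature

**Least squares under polynomial moments.** Penalties of order $n^{2/\alpha}$ appear in Kühn (2001) and Cho and Kirch (2022). Their necessity reflects the theorem of Mikosch and Račkauskas (2010) that one observation dominates the largest standardized increment of a heavy-tailed random walk. The in-sample case of Theorem 1 is thus essentially known and is included for comparison. Garreau and Arlot (2018) study in-sample segmentation in Hilbert spaces. We know of no earlier result in which cross-fitting lowers this exponent.

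**Robust detection.** Existing methods use bounded losses (Fearnhead and Rigaill, 2019), medians of means (Li, Chen, Wang and Yu, 2023), self-normalization (Fryzlewicz, 2024) or truncation (Cho and Li, 2026). Such devices can avoid polynomial thresholds, and Cho and Li also allow heavy-tailed covariates. Theorem 2 obtains a logarithmic signal requirement from sample means and squared error alone, with no threshold, truncation level or variance estimate. Our proofs borrow the median-of-means idea of counting corrupted blocks; see Lugosi and Mendelson (2019).

**Cross-validation.** Arlot and Celisse (2011) use cross-validated segment costs to handle heteroscedasticity. Zou, Wang and Li (2020) and Pein and Shah (2021) use an outer data split to select the number of changes. The idea that a small training fraction acts like a heavier penalty goes back to Shao (1993).

### 1.3 Structure and notation

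Section 2 describes the losses, Section 3 develops the theory for means, and Section 4 treats regression. Section 5 concludes. All proofs are in the Supplementary Material.

Throughout, $K^*$ is fixed, while the locations and sizes of the changes may depend on $n$. Write $I_j^*=(\tau_{j-1}^*,\tau_j^*]$ and $\delta_j=|I_j^*|\wedge|I_{j+1}^*|$. A segment is *admissible* if its length is at least $d$, and *homogeneous* if it lies within some $I_j^*$. The true segments are assumed admissible. Localization bounds are understood on the event $\widehat K=K^*$. Bars denote sample means, $c$ and $C$ denote positive constants that may change between lines, and $C_{\sf snr}=640(K^*+1)$.

## 2 General methodology

### 2.1 Cross-fitting with $r$ training folds

In Sections 2 and 3, $z_i=\mu_i+\epsilon_i$ takes values in a separable Hilbert space $\mathcal H$, the noise is centered, and $\mu_i$ is constant on each $I_j^*$. This covers vectors, curves, second-moment matrices and kernel embeddings. The signal at $\tau_j^*$ is $\Delta_j=\|\mu_{\tau_j^*+1}-\mu_{\tau_j^*}\|^2$.

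Let $2\le M\le d$, and use the order-preserved folds $J_m=\{i\in I:i\equiv m \bmod M\}$. For $R\subset\{1,\dots,M\}$, put $J_R=\bigcup_{m\in R}J_m$. For $1\le r\le M-1$, the *$(M,r)$ loss* is
$$L_I=\sum_{m=1}^M\ \operatorname*{ave}_{|R|=r,\ m\notin R}\ \sum_{i\in J_m}\|z_i-\bar z_{J_R}\|^2 .$$
The case $r=M-1$ is the loss of Qian et al. with the sample mean as learner. The in-sample loss is $L_I^{\sf in}=\sum_{i\in I}\|z_i-\bar z_I\|^2$.

### 2.2 Comparison of in-sample and out-of-sample losses

For any loss, define the excess loss
$$D_I=L_I-\sum_{i\in I}\|\epsilon_i\|^2 .$$
Replacing $L_I$ by $D_I$ does not change the minimizers in (1). Let $S_m=\sum_{i\in J_m}\epsilon_i$.

**Proposition 1.** *The $(M,r)$ loss equals $L_I^{\sf in}+\Pi_I$, where*
$$\Pi_I=\frac{M}{M-r}\operatorname*{ave}_{|R|=r}\,(|I|+|J_R|)\,\|\bar z_{J_R}-\bar z_I\|^2 .\tag{2}$$
*If $I$ is homogeneous and $M$ divides $|I|$, then*
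$$-D_I=\frac{M}{r(M-1)|I|}\Big\{(r+1)\Big\|\sum_mS_m\Big\|^2-(M+r)\sum_m\|S_m\|^2\Big\}.\tag{3}$$

Cross-fitting therefore adds a random penalty for disagreement between folds. By (3), equal outliers in distinct folds are rewarded only when their number exceeds $(M+r)/(r+1)$. Accordingly, define
$$k=\Big\lceil\frac{M+r}{r+1}\Big\rceil .$$
For $r=M-1$ this gives $k=2$, whatever the value of $M$.

**Lemma 1.** *Let $S_{(k)}$ be the $k$th largest of $\|S_1\|,\dots,\|S_M\|$. There are constants $C$ and $d_0$, depending only on $M$ and $r$, such that every homogeneous $I$ with $|I|\ge d_0$ satisfies*
$$-D_I\le C\,S_{(k)}^2/|I| .$$
*When $k=2$, one may take $d_0=M$.*

The bound is unaffected by the size of the $k-1$ largest fold sums, although the loss involves no trimming. The in-sample loss satisfies the same bound with $k=1$, and we assign it that value.

## 3 Theory for changes in the mean

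### 3.1 From segment losses to changepoints

All three theorems use one deterministic lemma, which plays the role of Lemma 1 in Qian et al. It allows the effective penalty to vary between segments. For $I=(s,e]$, let
$$H_I=\sum_{j:\,s<\tau_j^*<e}\Delta_j\min\{\tau_j^*-s,\ e-\tau_j^*,\ \delta_j\}.$$

**Lemma 2.** *Let $c_0,\Gamma>0$, $\kappa\ge1$ and $g_1,\dots,g_n\in[\Gamma,\kappa\Gamma]$, and put $\Gamma_I=|I|^{-1}\sum_{i\in I}g_i$. Suppose that, for some $0\le\xi\le\Gamma/(2K^*+4)$,*

1. *$D_I+\gamma\ge c_0H_I+\Gamma_I-\xi$ for every segment of $\widehat{\mathcal T}$;*
2. *$D_I+\gamma\le\Gamma_I+\xi$ for every true segment;*
3. *$\min_j\delta_j\Delta_j\ge40\kappa(K^*+1)\Gamma/c_0$.*

*Then $\widehat K=K^*$, $|\hat\tau_j-\tau_j^*|\le\delta_j/20$ for all $j$, and*
$$\sum_j\Delta_j|\hat\tau_j-\tau_j^*|\le4(K^*+1)\xi/c_0 .$$

### 3.2 The critical penalty for a fixed number of folds

Fix $M$ and $r$, or use the in-sample loss.

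**Condition 1 (Tails).** The $\epsilon_i$ are i.i.d. from a fixed centered law, and $\mathbb P(\|\epsilon_i\|>x)\le Cx^{-\alpha}$ for some $\alpha>1$ and all $x>0$. We call the tails *exact* if, in addition, $\mathcal H=\mathbb R$ and $\mathbb P(|\epsilon_i|>x)\ge cx^{-\alpha}$ for $x\ge1$.

Set
$$\rho_n=\frac{(n\,d^{\,k-1})^{2/(k\alpha)}}{d}.$$

**Condition 2 (Minimal length).** We have $d\ge d_0$, and $\rho_n\ge n^{(2/\alpha-1)_++\nu}$ for some fixed $\nu>0$.

Condition 2 describes the regime in which short segments containing outliers are the main source of false detections. If $d_0\le d=n^{o(1)}$, it holds for every $\alpha>1$ when $k\le2$, and for every $k$ when $\alpha\ge2$.

**Theorem 1.** *Suppose Conditions 1 and 2 hold.*

*(a) If $\gamma/\rho_n\to\infty$ and $\min_j\delta_j\Delta_j\ge C_{\sf snr}\gamma$, then $\mathbb P(\widehat K=K^*)\to1$ and $\max_j\Delta_j|\hat\tau_j-\tau_j^*|=O_p(\rho_n)$. If $\alpha>2$, the bound improves to*
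$$\max_j\Delta_j|\hat\tau_j-\tau_j^*|=O_p(1).$$

*(b) Suppose the tails are exact and $K^*=0$. For the $(M,r)$ loss, suppose also that $(M+r)/(r+1)$ is not an integer. Then $\mathbb P(\widehat K=0)\to1$ if and only if $\gamma/\rho_n\to\infty$. If $\gamma/\rho_n\to0$, then $\mathbb P(\widehat K=0)\to0$.*

The ratio in (b) is never an integer for ordinary cross-fitting. For $\alpha>2$, heavy tails affect the penalty but not the localization rate $1/\Delta_j$, which is optimal even for Gaussian noise (Wang, Yu and Rinaldo, 2020).

Increasing $d$ also dilutes outliers, so a fair comparison should optimize over it. For jumps of constant size, the spacing must exceed both $d$ and $\rho_n$. The table gives the resulting orders for $\alpha>2$.

| Loss | $k$ | Critical penalty, $d$ fixed | $\min_d(d\vee\rho_n)$ |
|---|---|---|---|
| In-sample | 1 | $n^{2/\alpha}$ | $n^{1/\alpha}$ |
| Ordinary cross-fitting, any fixed $M$ | 2 | $n^{1/\alpha}$ | $n^{1/(2\alpha-1)}$ |
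| $M=10$, $r=5$ | 3 | $n^{2/(3\alpha)}$ | $n^{1/(3\alpha-2)}$ |
| $M=10$, $r=1$ | 6 | $n^{1/(3\alpha)}$ | $n^{1/(6\alpha-5)}$ |

The contrast is strongest for infinite variance. If $1<\alpha<2$ and $d=n^{o(1)}$, the in-sample penalty must be much larger than $n$, and hence larger than the total signal of any bounded change. Ordinary cross-fitting is consistent with a penalty of order $o(n)$.

### 3.3 Logarithmically many folds remove the penalty

For $r=1$, the number $k$ is about $M/2$, and $\Pi_I$ is typically about $M$ times the local noise variance. Once $M$ has order $\log n$, the term $\Pi_I$ both neutralizes outliers and supplies a penalty of the right size.

**Condition 3 (Two moments).** The $\epsilon_i$ are independent and centered. For some $\sigma>0$, some $\kappa\ge1$ and a function $\omega$ with $\omega(t)\to0$ as $t\to\infty$,
$$\sigma^2\le\mathbb E\|\epsilon_i\|^2\le\kappa\sigma^2,\qquad \mathbb E\big[\|\epsilon_i\|^2\mathbf 1\{\|\epsilon_i\|>t\sigma\}\big]\le\sigma^2\omega(t).$$

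Every nondegenerate i.i.d. noise with finite variance satisfies this condition.

**Theorem 2.** *Suppose Condition 3 holds, and let $\zeta\in(0,1)$. There is a constant $C_0$, depending only on $\zeta,\kappa,\omega$ and $K^*$, with the following property. Use the $(M,1)$ loss with*
$$M\ge C_0\log n,\qquad d\ge C_0M,\qquad\gamma=0 .$$
*If $\min_j\delta_j\Delta_j\ge C_{\sf snr}\kappa\sigma^2M$, then with probability at least $1-\zeta$,*
$$\widehat K=K^*\qquad\text{and}\qquad\max_j\Delta_j|\hat\tau_j-\tau_j^*|\le\zeta\sigma^2M .$$

With $M\asymp d\asymp\log n$ and $\Delta_j\lesssim\sigma^2$, the requirement is $\delta_j\Delta_j\gtrsim\sigma^2\log n$. For segments shorter than $n^{1-c}$, no procedure can improve this order even under Gaussian noise of known variance (Chan and Walther, 2013).

The constant $C_0$ need not be known. Any sequences with $M/\log n\to\infty$ and $d/M\to\infty$ eventually qualify for every fixed $\kappa$ and $\omega$. The estimator is unchanged when the data are rescaled, and changes in variance within the stated bounds do not cause false detections. By (2), each segment loss takes $O(M)$ vector operations once cumulative fold sums are stored.

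## 4 Application to high-dimensional linear models

Let $y_i=x_i^\top\beta^{(j)}+\epsilon_i$ for $i\in I_j^*$, with $x_i\in\mathbb R^p$. Fix $M$, and let $\hat f_{m,I}(\lambda)$ be any estimator computed from the observations in $I\setminus J_m$. We use the recycled cross-validation (RECV) loss of Qian et al.,
$$L_I=\min_{\lambda\in\Lambda}\sum_{m=1}^M\sum_{i\in J_m}\{y_i-x_i^\top\hat f_{m,I}(\lambda)\}^2,\qquad|\Lambda|\le n^{C}.$$
Write $\|v\|_\Sigma^2=v^\top\Sigma v$, $\Delta_j=\|\beta^{(j+1)}-\beta^{(j)}\|_\Sigma^2$ and $\|\epsilon_A\|^2=\sum_{i\in A}\epsilon_i^2$.

**Condition 4 (Linear model).** The $x_i$ are i.i.d., centered, independent of the noise, and have covariance $\Sigma$. Each $x_i^\top v$ has sub-Gaussian norm at most $C\|v\|_\Sigma$. The noise satisfies Condition 1 with $\alpha>2$, and $\max_j\Delta_j=O(1)$.

**Condition 5 (Learner).** There are sequences $d_{\sf acc}\ge\log n$ and $B_n=n^{o(1)}$ such that the following hold with probability tending to one.

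(a) Each true segment $I=I_j^*$ has a $\lambda\in\Lambda$ with $|I|\,\|\hat f_{m,I}(\lambda)-\beta^{(j)}\|_\Sigma^2\le d_{\sf acc}$ for all $m$.

(b) For every admissible $I\subset I_j^*$ with $|I|<n^{1/\alpha}$, and all $m$ and $\lambda$,
$$\|\hat f_{m,I}(\lambda)-\beta^{(j)}\|_\Sigma^2\le B_n\big(1+\|\epsilon_{I\setminus J_m}\|^2/|I|\big).$$

Part (b) asks for no accuracy. It only prevents a fit from being far larger than its training noise, and it is vacuous if $d\ge n^{1/\alpha}$.

**Theorem 3.** *Suppose Conditions 4 and 5 hold. Let $\gamma\ge n^{1/\alpha+\nu}$ for some fixed $\nu>0$, let $\gamma/d_{\sf acc}\to\infty$, and assume $\min_j\delta_j\Delta_j\ge C_{\sf snr}\gamma$. Then*
$$\mathbb P(\widehat K=K^*)\to1,\qquad\max_j\Delta_j|\hat\tau_j-\tau_j^*|=O_p(d_{\sf acc}).$$

The exponent $1/\alpha$ cannot be lowered in this generality. Least squares on a single random-sign covariate reduces to the mean model for $z_i=x_iy_i$, where Theorem 1(b) applies.

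For a training sample $(X,y)$ of size $N$, the lasso minimizes $\|y-Xf\|^2+\lambda\sqrt N\|f\|_1$.

**Condition 6 (Sparse Gaussian design).** The $x_i$ are Gaussian, the eigenvalues of $\Sigma$ are bounded away from zero and infinity, and $n\le p\le n^C$. Each $\beta^{(j)}$ has bounded Euclidean norm and at most $s_n\ge1$ nonzero entries, and $\min_j|I_j^*|/(s_n\log p)\to\infty$.

**Corollary 1.** *Suppose Conditions 4 and 6 hold, and let $C_1$ be a sufficiently large constant. Let $d\ge C_1\log n$, and let $\Lambda\subset(0,\infty)$ contain $\lambda^*=C_1\sqrt{\log p}$. Then the lasso satisfies Condition 5 with $d_{\sf acc}\asymp s_n\log p$, so Theorem 3 applies.*

This is the localization rate that Qian et al. obtain under sub-Gaussian noise. Under that assumption the in-sample lasso also works when its regularizer is well chosen. Under heavy tails it needs a much larger penalty.

**Proposition 2.** *Suppose Conditions 4 and 6 hold with exact tails, $K^*=0$ and $\beta^{(1)}=0$. Use the in-sample loss of the lasso with a common regularizer $\lambda\ge\lambda^*$. If $\gamma+\lambda^2d=o(n^{2/\alpha})$, then $\mathbb P(\widehat K\ge1)\to1$.*

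For $t_4$ noise, with $\lambda$, $d$ and $s_n$ at most polylogarithmic, the in-sample lasso thus needs a penalty of order $n^{1/2}$, while $n^{1/4+\nu}$ suffices for RECV.

## 5 Concluding remarks

The robustness of a splitting scheme is governed by how many folds must be corrupted together before a false segment lowers the loss. That number is one in sample, two under ordinary cross-fitting, and about $M/2$ when each fit uses a single fold.

Our results assume independent observations and a fixed number of changes. Theorem 1(b) does not cover integer values of $(M+r)/(r+1)$, and the localization bound in Theorem 2 exceeds the optimal rate by a logarithmic factor. Theorem 3 needs light-tailed covariates, so it does not fully cover the simulation of Qian et al., whose covariates are also heavy-tailed. We do not know whether Theorem 2 has an analogue for nonlinear learners.

## Supplementary Material: Theoretical proofs

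Besides the Hoeffding, Bernstein and bounded-differences inequalities, we use two standard bounds. Let $V_u$ be the partial sums of independent centered vectors $\xi_i$ in a Hilbert space.

- *Rosenthal's inequality* (Pinelis, 1994): for $q\ge1$,
$$\mathbb E\max_u\|V_u\|^{2q}\le C_q\Big\{\Big(\sum_i\mathbb E\|\xi_i\|^2\Big)^q+\sum_i\mathbb E\|\xi_i\|^{2q}\Big\}.$$
- *The Hájek–Rényi inequality* (Chow, 1960): for positive nondecreasing $a_u$,
$$\mathbb P(\|V_u\|\ge a_u\text{ for some }u)\le\sum_u\mathbb E\|\xi_u\|^2/a_u^2 .$$

We write $\ell=|I|$, $\ell_m=|J_m|$ and $w_m=\ell_m/\ell$. Since $\ell\ge M$, every $w_m$ lies in $[1/(2M),2/M]$.

### S1 Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Translate so that $\bar z_I=0$. Then $\sum_{i\in I\setminus J_R}z_i=-|J_R|\bar z_{J_R}$, and so
$$\sum_{i\in I\setminus J_R}\|z_i-\bar z_{J_R}\|^2=\sum_{i\in I\setminus J_R}\|z_i\|^2+(\ell+|J_R|)\|\bar z_{J_R}\|^2 .$$
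Summing over $R$ and dividing by $\binom{M-1}{r}$ gives (2).

For equal folds on a homogeneous segment, the variance formula for sampling without replacement gives
$$\Pi_I=\frac{M+r}{r(M-1)\ell}\Big(M\sum_m\|S_m\|^2-\Big\|\sum_mS_m\Big\|^2\Big).$$
Substituting this in $D_I=\Pi_I-\|\sum_mS_m\|^2/\ell$ gives (3). ∎

*Proof of Lemma 1.* On a homogeneous segment,
$$D_I=\sum_m\operatorname*{ave}_{|R|=r,\ m\notin R}\big\{\ell_m\|\bar\epsilon_{J_R}\|^2-2\langle S_m,\bar\epsilon_{J_R}\rangle\big\}.\tag{S1}$$
Hence $\ell D_I=\sum_{m,m'}Q_{mm'}(w)\langle S_m,S_{m'}\rangle$ for a bounded symmetric matrix $Q(w)$ that is continuous in $w$.

We have $(r+1)(k-1)<M+r$. By (3) and Cauchy–Schwarz, at equal weights every principal submatrix of order $k-1$ is positive definite. Since $|w_m-1/M|\le1/\ell$, this holds uniformly for $\ell\ge d_0$. If $k=2$, it holds for all $\ell\ge M$: when only one fold sum is nonzero, the inner products in (S1) vanish and $\ell D_I\ge c\|S_m\|^2$.

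Let $a^2$ be the sum of the $k-1$ largest $\|S_m\|^2$, and let $b^2$ be the sum of the others. Then
$$\ell D_I\ge ca^2-Cab-Cb^2\ge-C'b^2\ge-C'MS_{(k)}^2 .\qquad∎$$

### S2 Proof of Lemma 2

Let $u_j$ be the smaller of $\delta_j$ and the distance from $\tau_j^*$ to $\widehat{\mathcal T}\cup\{0,n\}$. The values of $H_I$ on the estimated segments $\hat I$ sum to $\sum_ju_j\Delta_j$. Optimality of $\widehat{\mathcal T}$ gives
$$c_0\sum_ju_j\Delta_j+\sum_{\hat I}(\Gamma_{\hat I}-\xi)\le\sum_j(\Gamma_{I_j^*}+\xi)\le2\kappa(K^*+1)\Gamma.\tag{S2}$$
By assumption 3, $u_j\le\delta_j/20$. So there are estimated changepoints $t_1<\dots<t_{K^*}$ with $|t_j-\tau_j^*|=u_j$.

Put $I_j'=(t_{j-1},t_j]$, with $t_0=0$ and $t_{K^*+1}=n$. Some estimated segment inside $I_j'$ has $\Gamma_{\hat I}\ge\Gamma_{I_j'}$, and every other one has $\Gamma_{\hat I}\ge\Gamma$. Therefore
$$\sum_{\hat I}\Gamma_{\hat I}\ge\sum_j\Gamma_{I_j'}+(\widehat K-K^*)\Gamma .$$
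The uniform laws on $I_j'$ and $I_j^*$ differ in total variation by at most $|I_j'\triangle I_j^*|/|I_j^*|$. Hence
$$\sum_j|\Gamma_{I_j'}-\Gamma_{I_j^*}|\le2\kappa\Gamma\sum_j\frac{u_j}{\delta_j}\le\frac{c_0}2\sum_ju_j\Delta_j .$$
Inserting both bounds in (S2) yields
$$\frac{c_0}2\sum_ju_j\Delta_j+(\widehat K-K^*)(\Gamma-\xi)\le2(K^*+1)\xi<\Gamma-\xi,$$
which proves the remaining claims. ∎

### S3 Proof of Theorem 1

Call an interval *anchored* if it lies in a true segment and shares an endpoint with it. These intervals form $2(K^*+1)$ nested families. Let $W$ be the maximum of $|A|\,\|\bar\epsilon_A\|^2$ over anchored $A$.

**Lemma S1.** *If $I$ is not homogeneous, then $D_I\ge\Pi_I+H_I/8-2(K^*+1)W$, where $\Pi_I=0$ for the in-sample loss.*

*Proof.* The true changepoints cut $I$ into at most $K^*+1$ anchored pieces $A$, with means $\mu_A$. We have
$$D_I-\Pi_I=\sum_A|A|\big\{\|\mu_A+\bar\epsilon_A-\bar z_I\|^2-\|\bar\epsilon_A\|^2\big\}\ge\frac12\sum_A|A|\,\|\mu_A-\bar z_I\|^2-2(K^*+1)W .$$
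If the two pieces meeting at $\tau_j^*$ both have length at least $u$, they contribute at least $u\Delta_j/2$ to the last sum. Each piece is used at most twice, so that sum is at least $H_I/4$. ∎

**Lemma S2.** *Under Condition 1, let $U_h$ be the largest norm of a sum of consecutive terms among $\epsilon_1,\dots,\epsilon_h$. For $1<\alpha_0<\alpha\wedge2$ and $q>\alpha$,*
$$\mathbb P(U_h>x)\le C\{hx^{-\alpha}+(hx^{-\alpha_0})^q\}.$$

*Proof.* We may assume that $hx^{-\alpha}$ is below a small constant. Put $\epsilon_i'=\epsilon_i\mathbf 1\{\|\epsilon_i\|\le x\}$. Truncation changes some term with probability at most $Chx^{-\alpha}$. Also,
$$h\|\mathbb E\epsilon_i'\|\le Chx^{1-\alpha}\le x/4,\qquad\mathbb E\|\epsilon_i'\|^2\le Cx^{2-\alpha_0},\qquad\mathbb E\|\epsilon_i'\|^{2q}\le Cx^{2q-\alpha}.$$
If no term is changed and $U_h>x$, some partial sum of the $\epsilon_i'-\mathbb E\epsilon_i'$ has norm above $x/4$. Apply the Rosenthal and Markov inequalities. ∎

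Choose $\alpha_0$ with $2/\alpha_0-1\le(2/\alpha-1)_++\nu/4$, and put $b_n=n^{(2/\alpha-1)_++\nu/2}=o(\rho_n)$. For $h\le n$ and $x\ge\sqrt{hb_n}$, we have $hx^{-\alpha}\le hx^{-\alpha_0}\le n^{-\nu/8}$. Taking $q$ large gives, for such $h$ and $x$,
$$\mathbb P(U_{3h}>x)\le C(hx^{-\alpha}+n^{-2})\le Cn^{-c}.\tag{S3}$$
Note also that $\rho_n=n^{2/\alpha-1}(n/d)^\theta$ with $\theta=1-2(k-1)/(k\alpha)\le1$. Condition 2 therefore forces $d=o(n)$ and $\theta>0$, that is, $k\alpha/2>k-1$.

*Step 1: anchored and true segments.* A union bound in (S3) over dyadic lengths gives $W\le b_n$ with probability tending to one. Since $Q(w)$ is bounded, (S3) also gives $|D_I|\le Cb_n$ on all true segments with probability tending to one.

*Step 2: homogeneous segments.* Let $h\in\{d,2d,4d,\dots\}$ with $h\le n$. Every segment with length in $[h,2h)$ lies in one of at most $n/h$ fixed windows of length at most $3h$. If such a segment is homogeneous and $-D_I>Ct$, then by Lemma 1 there are $k$ folds of its window that each contain a consecutive sum of norm above $\sqrt{th}$.

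The folds are independent. For $t\ge\rho_n$, (S3) bounds the probability of this event, over all windows and scales, by
$$C\sum_h\frac nh\Big\{\big(h^{1-\alpha/2}t^{-\alpha/2}\big)^k+n^{-2}\Big\}\le C(\rho_n/t)^{k\alpha/2}+o(1).$$
The sum is geometric because $k\alpha/2>k-1$.

Together with Step 1 and Lemma S1, this verifies Lemma 2 with $g_i=\Gamma=\gamma$, $c_0=1/8$ and $\xi=O_p(\rho_n)$. The first claim of (a) follows.

*Step 3: localization for $\alpha>2$.* Work on the event of Lemma 2. Let $u_j=|\hat\tau_j-\tau_j^*|$ and $\hat I_j=(\hat\tau_{j-1},\hat\tau_j]$, and let $\mu^{(j)}$ be the mean on $I_j^*$. Since $\Pi_I\ge0$,
$$D_{\hat I_j}\ge\sum_{i\in\hat I_j}\big\{\|z_i-\mu^{(j)}\|^2-\|\epsilon_i\|^2\big\}-\frac1{|\hat I_j|}\Big\|\sum_{i\in\hat I_j}(z_i-\mu^{(j)})\Big\|^2.\tag{S4}$$
Summed over $j$, the first terms equal $\sum_j(u_j\Delta_j+2V_{j,u_j})$. Here $V_{j,\cdot}$ is one of two centered real random walks, running left or right from $\tau_j^*$, with step variance at most $C\Delta_j$. The Hájek–Rényi inequality gives
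$$\mathbb P\big(2|V_{j,u}|>u\Delta_j/4+t\text{ for some }u\big)\le C/t .$$
So the first terms total at least $\frac34\sum_ju_j\Delta_j-O_p(1)$.

Next, $|\hat I_j|\ge0.9|I_j^*|$, and both $u_{j-1}$ and $u_j$ are at most $|\hat I_j|/18$. The term subtracted in (S4) is at most
$$\frac3{|\hat I_j|}\Big(\Big\|\sum_{i\in\hat I_j}\epsilon_i\Big\|^2+u_{j-1}^2\Delta_{j-1}+u_j^2\Delta_j\Big),$$
with boundary terms set to zero. The segment $\hat I_j$ lies in a fixed interval of length at most $1.1|I_j^*|$, so the noise part is $O_p(1)$ by the maximal inequality. The subtracted terms thus total at most $\frac13\sum_ju_j\Delta_j+O_p(1)$.

Finally, $\sum_jD_{\hat I_j}\le\sum_jD_{I_j^*}=O_p(1)$, because the variance is finite. Hence $\sum_ju_j\Delta_j=O_p(1)$.

*Step 4: proof of (b).* Sufficiency follows from (a). For necessity, non-integrality gives $(r+1)k>M+r$. By (3), there is an $\eta\in(0,1/2)$ such that, on a segment with equal folds,
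$$|S_m-y|\le2\eta|y|\ \ (m\le k),\quad|S_m|\le\eta|y|\ \ (m>k)\quad\Longrightarrow\quad-D_I\ge cy^2/|I| .\tag{S5}$$
The same holds for the in-sample loss with $k=1$.

Fix $t>0$ and put $x=\sqrt{t\rho_nd}$, so that $(n/d)(dx^{-\alpha})^k=t^{-k\alpha/2}$ and $dx^{-\alpha}\to0$. Exact tails give $\mathbb P(x<|\epsilon_i|\le Cx)\ge cx^{-\alpha}$. Covering this range by boundedly many intervals, we find a $y$ with $x\le|y|\le Cx$ and
$$\mathbb P(|\epsilon_i-y|\le\eta|y|)\asymp x^{-\alpha}.$$

Take disjoint blocks of length $M\lceil d/M\rceil$ in the middle third of the sample; there are of order $n/d$ of them. In one fold of a block, consider the event that exactly one observation lies within $\eta|y|$ of $y$ and the others sum to at most $\eta|y|$ in absolute value. By (S3) and $dx^{-\alpha}\to0$, this event has probability at least $c\,dx^{-\alpha}$. By (S3) again, $\mathbb P(|S_m|\le\eta|y|)\to1$.

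By independence and (S5), with probability at least $1-\exp(-ct^{-k\alpha/2})$ some block $(s,e]$ has $-D_{(s,e]}\ge c't\rho_n$. Uniformly over blocks, (S3) gives
$$|D_{(0,s]}|+|D_{(e,n]}|+|D_{(0,n]}|=o_p(\rho_n).$$
Comparing $\{s,e\}$ with the empty segmentation, we conclude that $\gamma\le c't\rho_n/4$ implies
$$\liminf_n\mathbb P(\widehat K\ge1)\ge1-\exp(-ct^{-k\alpha/2}).$$
If $\gamma/\rho_n$ is bounded along a subsequence, a large fixed $t$ makes the left side positive along it. If $\gamma/\rho_n\to0$, let $t\downarrow0$. ∎

### S4 Proof of Theorem 2

Rescale so that $\sigma=1$. In Lemma 2 take $\Gamma=M$ and $g_i=M\,\mathbb E\|\epsilon_i\|^2$. Fix a small $\eta>0$. We choose a large constant $T$ after $\eta$, and then choose $C_0$.

For an admissible $I$, put $Y_m=\sqrt{\ell/M}\,\bar\epsilon_{J_m}$ and $\bar Y=\sum_mw_mY_m$. The $Y_m$ are independent and centered, with $\mathbb E\|Y_m\|^2\le2\kappa$. Since $\ell\ge C_0M$, we have $Mw_m=1+O(1/C_0)$, and so
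$$\Big|\sum_m\mathbb E\|Y_m\|^2-\Gamma_I\Big|\le\eta M/2.\tag{S6}$$

The variables $\|Y_m\|^2$ are uniformly integrable over all $I$ and $m$, with a modulus depending only on $\kappa$ and $\omega$. Indeed, truncating each $\epsilon_i$ at $t$ and recentering splits $Y_m$ into a part with fourth moment at most $Ct^4$ and a part with second moment at most $2\omega(t)$.

*Step 1: a lower bound on $\Pi_I$.* For $r=1$, formula (2) and the pairwise expression for a sample variance give
$$\Pi_I=\frac1{M-1}\sum_m(\ell+\ell_m)\|\bar z_{J_m}-\bar z_I\|^2\ge M\operatorname*{ave}_{m\ne m'}\tfrac12\|Y_m-Y_{m'}+a_{mm'}\|^2,\tag{S7}$$
where the vectors $a_{mm'}$ are deterministic. For large $T$ and every $a\in\mathcal H$,
$$\mathbb E\big[\tfrac12\|Y_m-Y_{m'}+a\|^2\wedge T\big]\ge\tfrac12\big(\mathbb E\|Y_m\|^2+\mathbb E\|Y_{m'}\|^2\big)-\eta .$$
For $\|a\|\le8\sqrt\kappa$, this follows from uniform integrability. For larger $a$, Chebyshev's inequality shows that the left side is at least $6\kappa$ once $T\ge8\kappa$.

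Changing one $Y_m$ changes the truncated average in (S7) by at most $2T/M$. By bounded differences and (S6), with probability at least $1-e^{-cM}$,
$$\Pi_I\ge\Gamma_I-3\eta M.\tag{S8}$$

*Step 2: homogeneous segments.* Here $D_I=\Pi_I-M\|\bar Y\|^2$ and $\Pi_I\ge\sum_m\|Y_m-\bar Y\|^2$. Let
$$\mathcal B=\{m:\|Y_m\|>T\},\qquad V=\sum_{m\notin\mathcal B}w_mY_m .$$
Then $\mathbb E|\mathcal B|\le2\kappa M/T^2$ and $\mathbb E\|V\|\le2\kappa/T+2\sqrt{\kappa/M}$. Changing one $Y_m$ changes $\|V\|$ by at most $4T/M$. Hence, with probability at least $1-2e^{-cM}$,
$$|\mathcal B|\le4\kappa M/T^2\qquad\text{and}\qquad\|V\|\le4\kappa/T .$$

Now use the identity
$$\Big(1-\sum_{m\in\mathcal B}w_m\Big)\bar Y=V+\sum_{m\in\mathcal B}w_m(Y_m-\bar Y).$$
The factor on the left is at least $1/2$. By Cauchy–Schwarz, the last sum has norm at most $(2/M)\sqrt{|\mathcal B|\,\Pi_I}$. Therefore
$$M\|\bar Y\|^2\le128\kappa^2T^{-2}(M+\Pi_I)\le\eta(M+\Pi_I).$$
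With (S8), this gives $D_I\ge\Gamma_I-(\kappa+4)\eta M$.

Steps 1 and 2 hold simultaneously for all the segments concerned, except with probability $3n^2e^{-cM}\le\zeta/3$.

*Step 3: the other segments.* By the Hájek–Rényi inequality,
$$\mathbb P(W>\eta M)\le\frac{2(K^*+1)\kappa(1+\log n)}{\eta M}\le\zeta/3 .$$
When $W\le\eta M$, Lemma S1 and (S8) give $D_I\ge H_I/8+\Gamma_I-(2K^*+5)\eta M$ for every admissible $I$ that is not homogeneous.

*Step 4: true segments.* On a true segment,
$$D_I\le\Pi_I\le\frac{M+2}{M-1}\Big\{\Big(\sum_m\|Y_m\|^2\Big)^{1/2}+\sqrt M\|\bar Y\|\Big\}^2,\qquad\mathbb E\,M\|\bar Y\|^2\le\kappa .$$
Apply the weak law of large numbers for independent uniformly integrable variables to $M^{-1}\sum_m\|Y_m\|^2$, and use (S6). For large $C_0$, all true segments satisfy $D_I\le\Gamma_I+\eta M$ with probability at least $1-\zeta/3$.

Lemma 2 now applies with $\gamma=0$, $c_0=1/8$ and $\xi=(2K^*+\kappa+5)\eta M$. It remains to choose $\eta$ so that $32(K^*+1)\xi\le\zeta M$. ∎

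### S5 Proof of Theorem 3

*Step 1: conditioning on the noise.* Fix $I,m,\lambda,j$ such that $A=J_m\cap I_j^*$ is nonempty, and let $v=\hat f_{m,I}(\lambda)-\beta^{(j)}$. The contribution of $A$ to the excess loss is
$$E_A=\sum_{i\in A}\{(x_i^\top v)^2-2\epsilon_ix_i^\top v\}\ge-\|\epsilon_A\|^2 .$$
Condition on all noise variables and on the covariates outside $J_m$. The sub-Gaussian tail bound, Bernstein's inequality and a union bound show that, with probability tending to one, for all such choices,
$$\Big|\sum_{i\in A}\epsilon_ix_i^\top v\Big|\le C\|\epsilon_A\|\,\|v\|_\Sigma\sqrt{\log n},\tag{S9}$$
and $\sum_{i\in A}(x_i^\top v)^2$ is within a factor two of $|A|\,\|v\|_\Sigma^2$ whenever $|A|\ge C_2\log n$. Consequently,
$$E_A\ge\tfrac14|A|\,\|v\|_\Sigma^2\,\mathbf 1\{|A|\ge C_2\log n\}-C\,\frac{\|\epsilon_A\|^2}{|A|}\log n.\tag{S10}$$

*Step 2: non-homogeneous and true segments.* If $I$ is not homogeneous, each $A$ is one fold of an anchored interval. Such sets form boundedly many nested families, so $\max_A\|\epsilon_A\|^2/|A|=O_p(1)$ by the strong law.

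In each fold, pair the two sets meeting at a changepoint, as in Lemma S1. If both pieces have length at least $u$, both sets have at least $\lfloor u/M\rfloor$ points. Rounding, and changepoints for which this number is below $C_2\log n$, account for only $O(\log n)$ of $H_I$, because the $\Delta_j$ are bounded. Summing (S10) gives, uniformly in $I$,
$$D_I\ge H_I/16-O_p(\log n).$$

The signal condition makes the true segments polynomially long. Step 1 and Condition 5(a) therefore give $D_{I_j^*}\le O_p(d_{\sf acc})$.

*Step 3: homogeneous segments.* Fix $0<\eta<\min(\nu/3,1/2)$. With probability tending to one, for all $i\ne i'$, all intervals $I$ and all nonempty $A\subset I$,
$$|\epsilon_i|\le n^{1/\alpha+\eta},\qquad|\epsilon_i\epsilon_{i'}|\le n^{1/\alpha+\eta}|i-i'|^{1/2},\qquad\|\epsilon_A\|^2\le C\Big(|I|+\max_{i\in A}\epsilon_i^2\,\log n\Big).\tag{S11}$$
For the first two bounds, use Markov's inequality with a moment $q\in(2,\alpha)$ satisfying $q(1/\alpha+\eta)>1$, and note that $\sum_hh^{-q/2}<\infty$. For the third, Bernstein's inequality shows that every $I$ contains at most $C(|I|y^{-\alpha}+\log n)$ observations with $|\epsilon_i|>y$, simultaneously for all dyadic $y\in[1,n]$. Multiply by $4y^2$ and sum over $y<\max_{i\in A}|\epsilon_i|$.

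Let $I$ be homogeneous, so that $A=J_m$. If $\ell\ge n^{1/\alpha}$, then (S10) and (S11) give $-E_A\le n^{1/\alpha+2\eta+o(1)}$.

If $\ell<n^{1/\alpha}$, let $a$ and $a'$ be the largest values of $|\epsilon_i|$ on $J_m$ and on $I\setminus J_m$. By (S9), Condition 5(b) and (S11),
$$-E_A\le n^{o(1)}(\sqrt\ell+a)(1+a'/\sqrt\ell)=n^{o(1)}\big(\sqrt\ell+a+a'+aa'/\sqrt\ell\big)\le n^{1/\alpha+\eta+o(1)}.$$
The last inequality uses the fact that $a$ and $a'$ come from different observations.

*Step 4: conclusion.* Lemma 2 applies with $g_i=\Gamma=\gamma$, $c_0=1/16$ and $\xi=n^{1/\alpha+3\eta}+O_p(d_{\sf acc})$. It gives $\widehat K=K^*$ and $|\hat\tau_j-\tau_j^*|\le\delta_j/20$.

A homogeneous estimated segment then covers at least nine tenths of its true segment. Its folds therefore have $\|\epsilon_A\|^2/|A|=O_p(1)$, and (S10) gives $D_I\ge-O_p(\log n)$. A second application of Lemma 2, with $\xi=O_p(d_{\sf acc})$, completes the proof. ∎

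### S6 Proofs of Corollary 1 and Proposition 2

Let $X$ have $N$ independent $\mathcal N(0,\Sigma)$ rows. Theorem 1 of Raskutti, Wainwright and Yu (2010) states that, with probability at least $1-Ce^{-cN}$,
$$\frac{\|Xv\|}{\sqrt N}\ge\frac14\|v\|_\Sigma-9\max_l\sqrt{\Sigma_{ll}}\,\sqrt{\frac{\log p}N}\,\|v\|_1\quad\text{for all }v.\tag{S12}$$
For $N\le p/16$, the standard bound on the least singular value of a Gaussian matrix gives, with probability at least $1-e^{-cp}$,
$$\|X^\top u\|\ge c\sqrt p\,\|u\|\quad\text{for all }u\in\mathbb R^N.\tag{S13}$$

*Proof of Corollary 1.* On a training set from a true segment, $\|\epsilon\|^2\le CN$ with probability tending to one. Conditioning on the noise then gives $\|X^\top\epsilon\|_\infty\le\lambda^*\sqrt N/4$ with probability tending to one. For $v=\hat f(\lambda^*)-\beta^{(j)}$, the lasso basic inequality yields
$$\|v\|_1\le4\sqrt{s_n}\|v\|,\qquad\|Xv\|^2\le\tfrac32\lambda^*\sqrt{Ns_n}\,\|v\| .$$
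By (S12), $N\|v\|_\Sigma^2\le Cs_n\log p$, which is Condition 5(a).

For part (b), the training sizes satisfy $cC_1\log n\le N\le\sqrt n$. So (S12), (S13) and $\|X\beta^{(j)}\|^2\le CN$ hold for all these training sets with probability tending to one. For any $\lambda>0$, compare the lasso objective at $\hat f$ with its values at zero and at the minimum-norm interpolant $f_0$. This gives
$$\|X\hat f\|\le2\|y\|,\qquad\|\hat f\|_1\le\|f_0\|_1\le\sqrt p\,\|f_0\|\le C\|y\| .$$
By (S12), $\|\hat f\|_\Sigma^2\le C\|y\|^2\log p/N$. Since $\|y\|^2\le CN+2\|\epsilon\|^2$, Condition 5(b) holds with $B_n=C\log p$. ∎

*Proof of Proposition 2.* Comparison with $f=0$ shows that $D_I\le0$ for every $I$. On the full sample, $2\|X^\top\epsilon\|_\infty<\lambda\sqrt n$ with probability tending to one. The lasso is then zero, and $D_{(0,n]}=0$.

Let $i_0$ maximize $|\epsilon_i|$ over the middle third of the sample, and let $I$ be the segment of length $d=o(n)$ starting at $i_0$. This segment is independent of the covariates, so (S13) applies to it. Its lasso residual $\hat e$ satisfies the optimality condition $2\|X_I^\top\hat e\|_\infty\le\lambda\sqrt d$. Hence $\|\hat e\|^2\le C\lambda^2d$, and
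$$D_I\le C\lambda^2d-\epsilon_{i_0}^2 .$$
Exact tails imply $\epsilon_{i_0}^2/(\gamma+\lambda^2d)\to\infty$ in probability. With probability tending to one, the segmentation that isolates $I$ therefore has a smaller objective than the empty segmentation. ∎
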